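# Which Trees to Thin in Stochastic Forest Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stand consists of finitely many trees that grow at random and slow one another's growth. The manager observes every tree and may fell any of them at any time. We ask whether it suffices to cut the smallest and the largest.

The main theorem concerns a size-class model under the sustained yield criterion. Suppose crowding is concave in the number of trees and a tree's net value increment is single-peaked in its size. Then, for every number of trees, some optimal policy always keeps exactly the trees between two size limits. Under strict single-peakedness no optimal policy cuts from the middle, and this persists for discount rates that are sufficiently small for the given model.

For the crowding laws $(1+an)^b$, $a,b>0$, the theorem covers $b\le1$ and is sharp. If $b>1$, or if a positive discount rate is fixed in advance, an arbitrary pattern of cutting is uniquely optimal for a suitable model and stand.

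Two further results treat diffusion growth on a compact interval with single-peaked increments. Two size limits are asymptotically optimal in large stands for the sustained yield problem with concave crowding. They are also asymptotically optimal for the discounted Wicksell and Faustmann problems with one thinning per cycle, with any continuous dependence of growth on stem density.

**Keywords.** stochastic forest models, thinning, tree selection, forest rotation, Faustmann, multiple stopping, supermodularity.

## 1 Introduction

Let a stand be planted with $N$ trees, each of which moves upward through size classes $1,\dots,K$. When the standing trees occupy the classes $z=(z_1,\dots,z_n)$, tree $i$ advances one class at rate

$$\frac{q(z_i)}{D(z)},\qquad D(z)=h(n)+\sum_{k=1}^n w(z_k).\tag{1.1}$$

The crowding index $D$ combines a function $h$ of the stem count with an additive term such as basal area. Felling a tree of class $j$ pays $g(j)$ and speeds the growth of the others. Once the last tree is felled, the land is replanted at cost $c_0$.

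Any tree may be felled at any time, using all information then available. If $\eta$ is the length of a rotation, the sustained yield problem is to attain

$$\rho^*=\sup\frac{E[\text{revenue from one rotation}]-c_0}{E[\eta]}.\tag{1.2}$$

The Faustmann problem instead discounts the payments from all rotations at a rate $\alpha>0$.

Helmes and Stockbridge [7] added thinning to the stochastic rotation problem of Faustmann [4] and Willassen [19]. Their stand is a single diffusion, which is thinned once per cycle and then restarts from a prescribed distribution. They interpret this distribution as reflecting the removal of either larger or smaller trees, and leave the choice of trees to the forester. Here that choice is the control, together with the number, timing and intensity of the thinnings.

Foresters thin *from below*, *from above*, or from both ends. If the value increment of a tree were monotone in its size, an exchange of two trees would decide between these. In the data used in [7], however, the increment first rises and then falls. A small tree earns less than a medium one now, but has more of its productive life ahead. Which is worth more depends on the future of the whole stand, and that future is random and controlled.

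Theorem 2.2 shows that, for (1.2) with concave $h$ and a single-peaked net increment, nothing is gained by cutting from the middle. This holds exactly, for every $N$. Theorem 3.1 shows that the structure can disappear completely under overcompensating competition or a fixed positive discount rate. Theorems 4.1 and 4.2 give the results for diffusions described in the abstract.

Tree selection has mostly been studied by numerical optimization of growth simulators; see Valsta [16], Pukkala, Lähde and Laiho [12] and Fransson et al. [6]. The closest theorem known to us is due to van Lieshout [10]. She proves that thinning from above is optimal when trees grow logistically without interaction, obtains bounds under a hard-core constraint, and proposes configuration-dependent growth for further study. For deterministic size-structured models, Hritonenko et al. [8] prove bang-bang properties. Wang [17] analyzes the stationary switching function and finds numerically that crowding can create several harvest windows.

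Stopping problems for interacting particles are treated through equations on spaces of measures by Talbi, Touzi and Zhang [14] and by Cardaliaguet, Jackson and Souganidis [1]. We are not aware of an earlier exact description of the optimal set of trees in a finite stochastic stand with growth competition and a non-monotone increment.

Section 2 proves the main theorem. The proof combines the lattice inequality familiar from Topkis [15] with a coupling in which a felled tree drives a delayed copy of a retained one. Section 3 establishes sharpness, Section 4 treats diffusions, and Appendix A supplies an auxiliary lemma.

### 1.1 Detailed Formulation

**Condition 1.1** *The data satisfy the following:*

(a) *$q(j)>0$ for $j<K$, and $q(K)=0$;*

(b) *$w\ge0$, and $h$ is non-decreasing with $h(0)=0<h(1)$;*

(c) *$Ng(1)<c_0<N\max_j g(j)$.*

Part (c) says that planting and felling at once loses money, while some rotation is profitable.

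Introduce operational time $s$ by $dt=D\,ds$. On this clock the trees are independent pure birth chains $X_i$ with generator

$$Ag(j)=q(j)[g(j+1)-g(j)],\qquad Ag(K)=0.$$

The chains are defined for all $s$, even after felling. A *policy* is a family $\tau=(\tau_i)$ of integrable stopping times. The filtration may be any one in which $(X_i)$ is a Markov chain with these rates, so randomization is allowed. Let $Z_s$ be the stand of trees with $\tau_i>s$. Then $\eta=\int_0^\infty D(Z_s)\,ds$, where $D(\emptyset)=0$. The supremum in (1.2) is over policies with $E\eta>0$.

All stands have at most $N$ trees. A *selection* from a stand $x$ is the set $S$ of trees left standing, and $x_S$ is the resulting stand. It is a *two-limit selection* if $S=\{i:l\le x_i\le u\}$ for some $l,u$; the empty set is included. It has a *gap* if $x_i<x_j<x_k$ for some $i,k\in S$ and $j\notin S$.

A function $f$ is *single-peaked* if $f(x')\ge\min\{f(x),f(x'')\}$ whenever $x<x'<x''$. On the classes, this means that $f$ is non-decreasing up to some class $p$ and non-increasing from $p$ on. It is *strictly* single-peaked if both monotonicities are strict.

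## 2 Sustained Yield Problem with Unlimited Thinning

We first convert the ratio (1.2) into an additive stopping problem. We then determine its optimal selections and transfer the result to small discount rates.

### 2.1 Reduction to a Multiple Stopping Problem

Let $f$ satisfy $f(K)\le0$, and let $H$ be non-decreasing with $H(0)=0<H(1)$. Put $\Delta_n=H(n)-H(n-1)$ and

$$P(\tau)=\sum_i\int_0^{\tau_i}f(X_i(s))\,ds-\int_0^\infty H(|Z_s|)\,ds.\tag{2.1}$$

Write $\bar q(z)=\sum_iq(z_i)$, and let $z+e_i$ be the stand in which tree $i$ has advanced. Define

$$U(x)=\max_S C(x_S),\qquad C(z)=\frac{\sum_if(z_i)-H(|z|)+\sum_iq(z_i)U(z+e_i)}{\bar q(z)}.\tag{2.2}$$

Here $C(\emptyset)=0$, and $C(z)=-\infty$ for a nonempty stand lying entirely in class $K$. Induction on $\sum_i(K-z_i)$ shows that (2.2) determines $U$ and $C$. A maximizing $S$ is called an *optimal selection*.

**Lemma 2.1** *For the initial stand $x$, $\max_\tau EP(\tau)=U(x)$. A policy is optimal if and only if, almost surely and for every $s$, the trees with $\tau_i>s$ form an optimal selection from those with $\tau_i\ge s$.*

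*Proof.* Set

$$\mathcal L(z)=\sum_if(z_i)-H(|z|)+\sum_iq(z_i)[U(z+e_i)-U(z)].$$

Then $\mathcal L(z)\le0$, with equality exactly when $C(z)=U(z)$. Let $Z_s^-$ be the stand at time $s$ before any felling at $s$. Compensating the growth jumps of $U(Z_s)$ gives

$$EP(\tau)=U(x)+E\int_0^\infty\mathcal L(Z_s)\,ds-E\sum_{s\ge0}[U(Z_s^-)-U(Z_s)].$$

The summands are nonnegative, since $U$ is monotone under inclusion. The process $Z$ is right-continuous and piecewise constant. Hence both corrections vanish exactly when $C(Z_s)=U(Z_s)=U(Z_s^-)$ for all $s$. This is achieved by making an optimal selection at time $0$ and after each growth jump. □

To apply the lemma we use Dinkelbach's treatment of ratios [2]. Condition 1.1(c) gives $\rho^*>0$. With $\zeta=\max_i\tau_i$, the numerator in (1.2) is at most $N\|Ag\|_\infty E\zeta$ and the denominator is at least $h(1)E\zeta$. Thus $\rho^*<\infty$.

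For $\rho>0$, Dynkin's formula gives

$$E[\text{revenue}-c_0-\rho\eta]=Ng(1)-c_0+EP(\tau),$$

where $P$ is formed with $f=Ag-\rho w$ and $H=\rho h$. The maximum of this expression is continuous in $\rho$, positive for $\rho<\rho^*$, and nonpositive at $\rho^*$. It therefore vanishes at $\rho^*$, and every maximizer there has $E\eta>0$ by Condition 1.1(c). Consequently the policies attaining (1.2) are exactly the maximizers of $EP$ for

$$f=Ag-\rho^*w,\qquad H=\rho^*h.\tag{2.3}$$

We call $f$ the *net increment*. When $w=0$ it is simply $Ag$.

### 2.2 Optimality of Two Size Limits

**Theorem 2.2** *Assume Condition 1.1, let $h$ be concave on $\{0,\dots,N\}$, and let the net increment $f$ be single-peaked with a peak at $p$. The following hold for every stand $x$.*

(a) *Some optimal selection is a two-limit selection. Hence $\rho^*$ is attained by a stationary policy that makes only two-limit selections.*

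(b) *If $f$ is strictly single-peaked, no optimal selection has a gap. Hence, almost surely, an optimal policy never fells a tree strictly between two that it leaves standing.*

(c) *An optimal selection of $n\ge1$ trees contains every tree with $f(x_i)>\Delta_n$, and no tree with $x_i\ge p$ and $f(x_i)<\Delta_n$.*

*Proof.* The argument applies to (2.1) with any concave $H$ and single-peaked $f$ as in Section 2.1. Let $S$ be an optimal selection with $n\ge1$ trees. Let $\tau$ be the policy that starts with $S$ and makes optimal selections, by a fixed rule, at the growth jumps of standing trees. Then $EP(\tau)=U(x)$. The times $\tau_k$, $k\in S$, are positive and depend only on the paths $(X_k)_{k\in S}$.

*Step 1: marginal conditions.* Every tree $j\notin S$ satisfies

$$f(x_j)\le\Delta_{n+1}\le\Delta_n.\tag{2.4}$$

The second inequality is concavity. If the first failed, keeping $j$ until the first jump in $S\cup\{j\}$ would strictly improve $\tau$.

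Suppose next that $k\in S$, $x_k\ge p$ and $f(x_k)<\Delta_n$. While it stands, tree $k$ earns at most $f(x_k)$ and adds at least $\Delta_n$ to the running cost. Replacing $\tau_k$ by $0$, with the other times unchanged, is then a strict improvement. This proves (c).

*Step 2: a copy of a retained tree can be added without loss.* Suppose some tree lies outside $S$, so that $n+1\le N$. Fix $i\in S$. Let $\tilde X$ be a chain started at $x_i$ and independent of $(X_k)_{k\in S}$; regard it as an additional tree.

Apply the rule defining $\tau$ with $\tilde X$ in place of $X_i$. This gives a policy $\tau'$, with times $\tau'_k$ for $k\in S\setminus\{i\}$ and a time $\tilde\tau>0$ for the copy. It also has expected payoff $U(x)$.

Let $B_s$ and $B'_s$ be the sets standing at time $s$ under $\tau$ and $\tau'$. Concavity gives

$$H(|B_s\cup B'_s|)+H(|B_s\cap B'_s|)\le H(|B_s|)+H(|B'_s|).$$

The other part of (2.1) is additive over trees, so pathwise

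$$P(\tau\vee\tau')+P(\tau\wedge\tau')\ge P(\tau)+P(\tau').$$

The minimum $\tau\wedge\tau'$ retains neither tree $i$ nor its copy. It is thus a randomized policy for the original stand, and its expected payoff is at most $U(x)$. It follows that $EP(\tau\vee\tau')\ge U(x)$.

Let $\sigma$ be the restriction of $\tau\vee\tau'$ to the trees in $S$. Let $n_s\le n$ be the number standing under $\sigma$, and put $\lambda_s=\Delta_{n_s+1}$. We have shown that

$$E\Big[P(\sigma)+\int_0^{\tilde\tau}\big(f(\tilde X(s))-\lambda_s\big)\,ds\Big]\ge U(x),\qquad\lambda_s\ge\Delta_{n+1}.\tag{2.5}$$

*Step 3: a tree in a gap does better than the copy.* Let $f$ be strictly single-peaked, and suppose $x_i<x_j<x_k$ with $i,k\in S$ and $j\notin S$. If $x_j\ge p$, then $f(x_k)<f(x_j)\le\Delta_n$, contradicting (c). Hence $x_j<p$.

We now choose the copy of tree $i$. Let it pass through the classes $x_i,\dots,x_j-1$ with fresh independent exponential holding times of the appropriate rates. Call their sum $T$, and set

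$$\tilde X(s)=X_j(s-T),\qquad s\ge T.$$

This chain has the required law and is independent of the trees in $S$, so (2.5) holds.

Let $\mathcal G$ be the filtration of the real trees, enlarged at time $0$ by the fresh holding times. The real trees keep their rates in $\mathcal G$. Because the copy lags behind $X_j$, it is $\mathcal G$-adapted. Thus $\tilde\tau$ and the components of $\sigma$ are $\mathcal G$-stopping times.

Put $\ell=f(x_j)$ and

$$G(s)=f(X_j(s))-\ell,\qquad r=\inf\{s:G(s)<0\},\qquad\sigma_j=\tilde\tau\wedge r.$$

Trees never shrink and $f$ is single-peaked, so $G\ge0$ on $[0,r)$ and $G<0$ afterwards. Also $f(\tilde X(s))<\ell$ for $s<T$, and $\tilde\tau\wedge T>0$. Therefore

$$\int_0^{\tilde\tau}\big(f(\tilde X(s))-\ell\big)\,ds<\int_0^{(\tilde\tau-T)^+}G(s)\,ds\le\int_0^{\tilde\tau}G^+(s)\,ds=\int_0^{\sigma_j}G(s)\,ds.$$

By (2.4) and (2.5), $\lambda_s\ge\ell$. Hence $\int_0^{\tilde\tau}(\lambda_s-\ell)\,ds\ge\int_0^{\sigma_j}(\lambda_s-\ell)\,ds$. Subtracting gives, almost surely,

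$$\int_0^{\tilde\tau}\big(f(\tilde X(s))-\lambda_s\big)\,ds<\int_0^{\sigma_j}\big(f(X_j(s))-\lambda_s\big)\,ds.$$

Now follow $\sigma$ on $S$, fell tree $j$ at $\sigma_j$, and fell all other trees at once. This is a policy for the real stand, and by (2.5) its expected payoff exceeds $U(x)$. The contradiction proves (b).

*Step 4: trees of the same class.* With $f$ still strictly single-peaked, take an optimal selection $S$ of maximal cardinality. Suppose $x_i=x_j$ with $i\in S$ and $j\notin S$. Choose $\tilde X=X_j$ in Step 2. Then (2.5) exhibits an optimal policy that initially keeps $S\cup\{j\}$. By Lemma 2.1 this set is an optimal selection, contrary to maximality. So $S$ splits no class and has no gap, which makes it a two-limit selection.

For a general single-peaked $f$, apply this conclusion to $f(j)-\varepsilon|j-p|$. One two-limit selection is optimal along a sequence $\varepsilon\downarrow0$. It is optimal in the limit because (2.2) is continuous in $f$. This proves (a). □

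**Remark 2.3** *The maximization in (2.2) can thus be confined to at most $1+K(K+1)/2$ selections, whatever the number of trees. Both limits depend on the current stand. By (c), the upper limit obeys a myopic marginal rule once the number retained is known.*

### 2.3 Faustmann Problem with a Small Discount Rate

Let $L_\alpha$ be the value of bare land, with $c_0$ paid at planting. It is the maximum, over the finitely many stationary policies with $\eta>0$, of the expected discounted net revenue of one rotation divided by $1-Ee^{-\alpha\eta}$.

Write the value of a stand $z$ as $L_\alpha+\sum_ig(z_i)+U_\alpha(z)$. Conditioning on the next jump gives $U_\alpha(x)=\max_SC_\alpha(x_S)$, where $C_\alpha(\emptyset)=0$ and

$$C_\alpha(z)=\frac{\sum_iAg(z_i)-\alpha D(z)\big[L_\alpha+\sum_ig(z_i)\big]+\sum_iq(z_i)U_\alpha(z+e_i)}{\bar q(z)+\alpha D(z)}.\tag{2.6}$$

The maximizers are the optimal selections of the Faustmann problem.

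**Corollary 2.4** *Under the hypotheses of Theorem 2.2(b), there is an $\alpha_0>0$, depending on the model, such that for $0<\alpha<\alpha_0$ no optimal selection of the Faustmann problem has a gap.*

*Proof.* For each stationary policy, $\alpha$ times its land value tends to its ratio in (1.2). Hence $\alpha L_\alpha\to\rho^*$. Induction in (2.6) gives $C_\alpha\to C$, including the value $-\infty$. There are finitely many stands and selections. So for small $\alpha$ every maximizer for $C_\alpha$ is a maximizer for $C$. □

### 2.4 Example

A standard description of competition among plants (see Watkinson [18]) suggests the crowding law

$$h(n)=(1+an)^b\quad(n\ge1),\qquad h(0)=0,\qquad w=0,\tag{2.7}$$

with $a,b>0$. It is concave for $b\le1$. The case $b=1$ is the reciprocal yield law. For $b>1$ competition is overcompensating: total growth eventually falls as trees are added.

Take the sugar maple values of [7, Table 3]. For the diameters $d_j$ listed there, let $q(j)=(1-d_j/100)/(d_{j+1}-d_j)$, which matches the dense-stand drift in [7]. The last class is absorbing.

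| $d_j$ (cm) | 25 | 30 | 35 | 40 | 45 | 50 | 60 | 70 |
|---|---|---|---|---|---|---|---|---|
| $g$ | 0 | 1 | 3 | 8 | 17 | 29 | 58 | 94 |
| $Ag$ | 0.15 | 0.28 | 0.65 | 1.08 | 1.32 | 1.45 | 1.44 | 0 |

The increment is strictly single-peaked. Theorem 2.2 therefore applies for every $N$, every $a>0$, every $0<b\le1$ and every $0<c_0<94N$.

## 3 Sharpness of the Two-Limit Theorem

Within the family (2.7), neither the restriction on $b$ nor the dependence of $\alpha_0$ on the model can be removed. Without them there is not even a bound on the number of gaps. In this section $\alpha=0$ denotes the criterion (1.2).

**Theorem 3.1** *Fix the law (2.7). Suppose either that $\alpha=0$ and $b>1$, or that $\alpha>0$ and $b>0$. Then there is an integer $n_0\ge1$ with the following property.*

*Let $K\ge3$ and let $\Pi\subset\{2,\dots,K-1\}$ be arbitrary. Let $x$ be the stand with $n_0$ trees in class $1$ and one tree in each of the classes $2,\dots,K-1$, and let $N=|x|$. There are rates $q$, an increasing $g$ and a cost $c_0$ satisfying Condition 1.1 such that:*

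(a) *$Ag-\alpha h(n)g$ is strictly single-peaked for $0\le n\le N$;*

(b) *the unique optimal selection from $x$ consists of the trees whose classes lie in $\{1\}\cup\Pi$.*

*Proof.* Put $H=h$ if $\alpha=0$, and $H(n)=\alpha nh(n)$ if $\alpha>0$. In both cases $H$ is strictly convex on $n\ge1$ and $H(n)/n\to\infty$. Let $n_0$ be the largest minimizer of $H(n)/n$. Then

$$H(n_0)/n_0<\Delta_{n_0+1}<\Delta_{n_0+2}<\cdots.$$

We first build an instance of (2.1) with the desired optimal selection.

Let $n_k=n_0+|\Pi\cap[2,k]|$. Choose $f(1)<\dots<f(K-1)$ such that

$$H(n_0)/n_0<f(k)<\Delta_{n_k+1},\qquad\text{and}\qquad f(k)>\Delta_{n_k}\ \text{ if }n_k>n_0.$$

Put $f(K)=0$, and $q(k)=\varepsilon^{-k}$ for $k<K$. A tree in class $k$ has expected future gross earnings at most

$$b_k=\sum_{l=k}^{K-1}f(l)\varepsilon^l=O(\varepsilon^k).$$

Since $H$ is non-decreasing, deleting that tree from a policy loses at most $b_k$.

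Say that a stand has *type $k$* if it has $n_0$ trees in class $1$, one tree in each class of $\Pi\cap[2,k]$, and at most one in each other class of $[2,k]$. Higher classes are unrestricted. We prove by induction on $k<K$ that, for small $\varepsilon$, an optimal selection from such a stand keeps a tree of class at most $k$ exactly when its class lies in $\{1\}\cup\Pi$.

For $k=1$, consider $m$ trees of class $1$ that must be felled on leaving that class. Their value $W_m$ satisfies

$$W_m=W_{m-1}+\varepsilon\big(f(1)-H(m)/m\big)^+.$$

Any stand with $m$ trees in class $1$ has value between $W_m$ and $W_m+Nb_2$. The difference $W_{n_0}-W_{n_0-1}$ is a positive multiple of $\varepsilon$, while $b_2=O(\varepsilon^2)$. So all $n_0$ trees are kept.

Now let $z$ have type $k\ge2$, and put $n=n_{k-1}$. The induction hypothesis settles the trees below class $k$.

Suppose $k\in\Pi$, and let $z'$ be the part of $z$ below class $k$. An optimal policy for $z'$ keeps $n$ trees until their first jump. Add the class $k$ tree until the first jump among these $n+1$ trees. This shows that

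$$U(z)\ge U(z')+\big(f(k)-\Delta_{n+1}\big)\varepsilon^k/N,$$

and here $f(k)>\Delta_{n+1}$. A selection omitting the class $k$ tree has value at most $U(z')+Nb_{k+1}$, which is smaller for small $\varepsilon$.

Suppose $k\notin\Pi$ and an optimal policy initially keeps a class $k$ tree. Let $\xi>0$ be the first time at which this tree is felled or advances, or one of the $n$ lower trees advances. Before $\xi$ the stand has type $k-1$, so the lower trees remain standing. The class $k$ tree therefore adds at least $\Delta_{n+1}$ to the running cost.

The probability that it advances at $\xi$ is $q(k)E\xi$. The probability that a lower tree advances at $\xi$ is at most $Nq(k-1)E\xi$. Its expected net contribution is thus at most

$$\big[f(k)-\Delta_{n+1}+q(k)b_{k+1}+Nq(k-1)b_k\big]E\xi=\big[f(k)-\Delta_{n+1}+O(\varepsilon)\big]E\xi<0.$$

Deleting it improves the policy, a contradiction. The induction is complete.

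Fix such an $\varepsilon$, and define an increasing $g^0$ by $g^0(1)=0$ and $Ag^0=f$. The newly planted stand $\mathbf 1$ has $U(\mathbf 1)\ge W_{n_0}>0$. If $\alpha=0$, take $g=g^0$ and $c_0=U(\mathbf 1)$. Then Condition 1.1 holds and $\rho^*=1$, so the theorem follows.

If $\alpha>0$, use the values $g=1+\delta g^0$ and the rates $q/\delta$. The increment $Ag$ is still $f$, so (a) holds for small $\delta$. Solve (2.6) with $L_\alpha=0$. For a stand of $n$ trees it reads

$$\frac{C_\alpha(z)}\delta=\frac{\sum_if(z_i)-\alpha nh(n)+O(\delta)+\sum_iq(z_i)\,U_\alpha(z+e_i)/\delta}{\bar q(z)+\delta\alpha h(n)}.$$

By induction $C_\alpha/\delta\to C$ as $\delta\downarrow0$. The unique optimal selection is therefore the same for small $\delta$. Finally, take $c_0=Ng(1)+U_\alpha(\mathbf 1)$. This satisfies Condition 1.1(c) and makes the land value zero, as assumed. □

The stand $x$ is an initial condition. The theorem does not assert that it arises from optimal management of a new planting.

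## 4 Diffusion Growth

We now let each tree follow an equation of the kind that [7] uses for the whole stand:

$$dX_i(t)=\mu(X_i(t),Y(t))\,dt+\sigma(X_i(t),Y(t))\,dW_i(t),\qquad X_i(0)=x_{new}.\tag{4.1}$$

The $W_i$ are independent Brownian motions, and $Y$ is the fraction of the $N$ trees still standing. Revenues and costs are measured per planted tree.

Sizes lie in $I=[0,M]$. The coefficients are continuous on $I\times[0,1]$. For each $y$, the drift $\mu$ is Lipschitz in $x$ with $\mu(0,y)\ge0\ge\mu(M,y)$, and $\sigma$ is $\frac12$-Hölder in $x$ and vanishes at both endpoints. These assumptions give pathwise unique solutions in $I$. Let $A_y$ and $P^y_t$ denote the generator and semigroup at fixed $y$, and let $g\in C^2(I)$.

### 4.1 Unlimited Thinning in a Large Stand

Suppose $A_y=A/h(y)$, where $h:[0,1]\to(0,\infty)$ is non-decreasing, concave and $C^1$. In operational time the trees are independent diffusions with generator $A$, and $\eta=\int_0^\zeta h(Y_s)\,ds$ with $\zeta=\max_i\tau_i$. Assume $g(x_{new})<c_0<Eg(X(\tau))$ for some bounded single-tree stopping time $\tau$. Let $\rho_N$ be the optimal yield over all policies.

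A *corridor* is a shrinking family $(O_s)_{0\le s\le T}$ of relatively open subintervals of $I$, with $O_T=\emptyset$. Its policy fells each tree at $\tau_O=\inf\{s:X(s)\notin O_s\}$. The lower limit rises and the upper limit falls, so the felling region is a barrier in the sense of Root [13].

**Theorem 4.1** *In this setting, let $Ag$ be single-peaked. Then*

$$\lim_{N\to\infty}\rho_N=\rho_\infty:=\sup_{O,\,T>0}\frac{Eg(X(\tau_O))-c_0}{\int_0^Th\big(\Pr(\tau_O>s)\big)\,ds}>0.\tag{4.2}$$

*A corridor whose ratio is positive yields at least that ratio for every $N$.*

*Proof.* Under a corridor policy $\eta\le\int_0^Th(Y_s)\,ds$, so the last assertion follows from Jensen's inequality. Applying a profitable bounded stopping rule to every tree shows that $\inf_N\rho_N>0$. It remains to prove $\limsup\rho_N\le\rho$ for each $\rho>\max\{\rho_\infty,0\}$.

Take $T\ge0$ and a non-increasing right-continuous step function $y:[0,T)\to[0,1]$. Put

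$$\lambda(s)=\rho h'(y(s)),\qquad\Lambda(t)=\int_0^t\lambda(s)\,ds,\qquad k=\rho\int_0^T[h(y)-yh'(y)]\,ds.$$

For every measurable $Y$ with values in $[0,1]$, concavity gives

$$0\le k+\int_0^T\lambda Y\,ds-\rho\int_0^Th(Y)\,ds\le2\rho h'(0)\int_0^T|Y-y|\,ds.\tag{4.3}$$

Consider the single-tree problem $v=\sup_{\tau\le T}E[g(X(\tau))-\Lambda(\tau)]$, and define

$$u(s,x)=\sup_{\tau\le T-s}E_x\int_0^\tau[Ag(X(r))-\lambda(s+r)]\,dr.$$

The function $u$ is continuous, because $X$ depends continuously on its starting point and $\lambda$ is a bounded step function. The first exit from $O_s=\{u(s,\cdot)>0\}$ is optimal [11, Section 2.2]. Since $\lambda$ is non-decreasing, the sets $O_s$ shrink.

For $s<T$, the set $O_s$ contains the interval $\{Ag>\lambda(s)\}$. A path started at time $s$ in a component of $O_s$ stays in that component until it is stopped. If the component missed $\{Ag>\lambda(s)\}$, the integrand would be nonpositive throughout, contradicting $u>0$. Hence $O_s$ is an interval, and $O$ is a corridor. By (4.3) and the choice of $\rho$,

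$$v-k\le Eg(X(\tau_O))-\rho\int_0^Th\big(\Pr(\tau_O>s)\big)\,ds\le c_0.\tag{4.4}$$

The Doob–Meyer decomposition of the bounded Snell envelope gives

$$g(X_i(t))-\Lambda(t)\le v+M_i(t),\qquad t\le T.$$

Here $M_i$ is a square-integrable stochastic integral against the Brownian motion of tree $i$. These martingales are orthogonal. So for any policy, the average $\bar M=N^{-1}\sum_iM_i(\tau_i\wedge T)$ satisfies $E\bar M^2\le E[M_1(T)^2]/N$.

Choose $T_0$ with $\rho h(0)T_0\ge\max g-c_0$, and fix $\varepsilon>0$. Uniformly bounded monotone functions form a totally bounded set in $L^1[0,T_0]$. By (4.3) there is therefore a finite family of pairs $(T,y)$, independent of $N$, such that on $\{\zeta\le T_0\}$ some member satisfies

$$T\ge\zeta,\qquad\rho\eta\ge k+N^{-1}\sum_i\Lambda(\tau_i)-\varepsilon.$$

Together with (4.4), this yields

$$N^{-1}\sum_ig(X_i(\tau_i))-c_0-\rho\eta\le\varepsilon+\sum_{(T,y)}|\bar M|.$$

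The inequality also holds on $\{\zeta>T_0\}$, where the left side is nonpositive. Thus the expectation of the left side is at most $o(1)$, uniformly over policies.

Finally, a policy with positive expected net revenue has $E\eta\ge h(0)(c_0-g(x_{new}))/\|Ag\|_\infty$. Dividing by $E\eta$ gives $\rho_N\le\rho+o(1)$. □

### 4.2 Wicksell and Faustmann Problems with One Thinning

The models in Theorem 3.1 allow many successive fellings. With one thinning per cycle, as in [7], neither concave crowding nor a small discount rate is needed.

Return to the general coefficients in (4.1) and fix $\alpha>0$. A policy consists of stopping times $\theta\le\eta$ and an $\mathcal F_\theta$-measurable selection $S$. A tree pays $g$ at the harvest and $g_1=\kappa g-d$ at the thinning, where $0<\kappa\le1$. With fixed costs $c_1,c_2$, the payoff is

$$J=E\Big[e^{-\alpha\theta}\Big(\frac1N\sum_{i\notin S}g_1(X_i(\theta))-c_1\Big)+e^{-\alpha\eta}\Big(\frac1N\sum_{i\in S}g(X_i(\eta))-c_2\Big)\Big].$$

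Terms at infinite times are zero. The Wicksell value is $V_N^w=\sup J$. The Faustmann value, in its renewal form, is $V_N^f=\sup J/(1-Ee^{-\alpha\eta})$, taken over policies with $Ee^{-\alpha\eta}<1$.

Call a policy *restricted* if $\eta$ is $\mathcal F_\theta$-measurable. Call it *consecutive* if $S$ consists of consecutive trees in order of size.

Let $Q_t$ be the quantile function of the size of a tree at age $t$ in the unthinned stand. For $t,T\in[0,\infty]$ and $0\le u\le v\le1$, define

$$R_{y,T}=e^{-\alpha T}P_T^yg-g_1,$$

$$\Phi(t,T,u,v)=e^{-\alpha t}\Big[\int_0^1g_1(Q_t(z))\,dz+\int_u^vR_{v-u,T}(Q_t(z))\,dz-c_1-c_2e^{-\alpha T}\Big].$$

**Theorem 4.2** *Let $A_yg-\beta g$ be single-peaked for every $y$ and every $\beta\le\alpha$. If $\kappa=1$, only $\beta=\alpha$ is required.*

(a) *For every restricted policy, there is a consecutive policy with the same $\theta$, $\eta$ and $|S|$ whose payoff is at least as large.*

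(b) *For every policy, there is a restricted consecutive policy that loses at most $\sup_y\|A_yg-\alpha g\|_\infty/(\alpha\sqrt N)$ against it.*

(c) *$V_N^w\to\max\Phi$. If also $\max\{g_1(x_{new}),g(x_{new})\}<c_1+c_2$, then*

$$V_N^f\to\max_{t+T>0,\ u\le v}\frac{\Phi(t,T,u,v)}{1-e^{-\alpha(t+T)}}.\tag{4.5}$$

*In each case a maximizer gives an asymptotically optimal policy: thin at age $t$, keep the trees between the size quantiles $u$ and $v$, and harvest at age $t+T$.*

*Proof.* For $0<T<\infty$ and $\beta=\alpha+T^{-1}\log\kappa$, Dynkin's formula gives

$$R_{y,T}=d+\kappa\int_0^Te^{-\beta s}P_s^y(A_yg-\beta g)\,ds.$$

This is single-peaked by Lemma A.1. The cases $T=0,\infty$ follow by taking pointwise limits.

For a restricted policy with $y=|S|/N$, the conditional payoff depends on the choice of trees only through $\sum_{i\in S}R_{y,\eta-\theta}(X_i(\theta))$. A finite single-peaked sequence has a smallest term at one of its ends. Repeatedly deleting such a term leaves a consecutive set that maximizes the sum. This proves (a).

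For (b), keep $\theta$ and $S$, and let the retained trees grow indefinitely. Set

$$\xi(s)=\frac1N\sum_{i\in S}(A_yg-\alpha g)(X_i(\theta+s))+\alpha c_2,\qquad m(s)=E[\xi(s)\mid\mathcal F_\theta].$$

By Dynkin's formula, $J$ depends on $\eta$ only through $E\big[e^{-\alpha\theta}\int_0^{\eta-\theta}e^{-\alpha s}\xi(s)\,ds\big]$. Conditional independence gives

$$E\big[|\xi(s)-m(s)|\,\big|\,\mathcal F_\theta\big]\le\|A_yg-\alpha g\|_\infty/\sqrt N.$$

Replace $\eta-\theta$ by the least $T\in[0,\infty]$ maximizing $\int_0^Te^{-\alpha s}m(s)\,ds$. This produces a restricted policy with at most the stated loss. Now apply (a).

For (c), let $\Phi_N$ be defined like $\Phi$, using the empirical quantiles of the unthinned stand. A restricted consecutive policy has payoff $E\Phi_N(\theta,\eta-\theta,u,v)$, where $u,v$ are random multiples of $1/N$.

The empirical law of the independent unthinned paths converges almost surely. Hence the empirical quantile functions converge in $L^1[0,1]$, uniformly on bounded time intervals. The function $R_{y,T}(x)$ is jointly continuous on a compact set, and $e^{-\alpha t}$ controls large $t$. Therefore $E\sup|\Phi_N-\Phi|\to0$. Since $\Phi$ is continuous, the Wicksell assertions follow from (b).

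The cost assumption makes $\Phi<0$ when $t+T=0$, so the maximum in (4.5) is attained. The policy at a maximizer gives the lower bound. If $L$ exceeds this maximum, compactness gives $\max[\Phi+Le^{-\alpha(t+T)}]<L$. As in [7, Section 3.1], add $L$ to the harvest payoff, that is, replace $c_2$ by $c_2-L$. The Wicksell limit shows that $J+LEe^{-\alpha\eta}<L$ for all policies once $N$ is large. Hence $V_N^f\le L$ for such $N$. □

### 4.3 Example

A bounded version of the mean-reverting model in [7] has

$$\mu(x,y)=\bar\mu(1-\gamma_yx),\qquad\sigma^2(x,y)=\bar\sigma^2x(1-x/M),$$

with $\bar\mu>0$ and $\gamma_y\ge1/M$ continuous in $y$. Take an allometric value $g(x)=x^r$ with $r\ge2$. Then

$$A_yg-\beta g=a_1x^{r-1}-a_2x^r,\qquad a_1=r\bar\mu+\tfrac12r(r-1)\bar\sigma^2>0,$$

where $a_2$ depends on $y$ and $\beta$. The derivative changes sign at most once, from positive to negative. Theorem 4.2 thus applies for every $\alpha$ and $\kappa$.

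## 5 Concluding Remarks

Under concave crowding and the sustained yield criterion, standing trees are complements. They share the cost of occupying the land, and each felling weakly raises the marginal cost of those that remain. Theorem 2.2 rests on these two facts. Overcompensation makes trees substitutes, and interest on standing timber can do the same. A small tree may then be kept for a later period of low competition while a larger one is cut, which is the mechanism of Theorem 3.1.

The exact theorem assumes that trees do not shrink and that entering the stand has no fixed cost. For diffusions, two limits have been shown to be exactly optimal only with one thinning and a harvest date fixed at that thinning; otherwise the results are asymptotic. Whether Theorem 2.2 holds exactly for finitely many diffusing trees is not settled here. Spatial competition is also outside these models.

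## Appendix A Accumulated Single-Peaked Increments

The following lemma is used only in Theorem 4.2. Its proof combines the determinant arguments of Karlin and McGregor [9] and Fomin [5]. It is included for completeness, without a claim of novelty.

**Lemma A.1** *Let $P_s=P_s^y$ be as in Section 4 and let $f$ be continuous and single-peaked. Then $\int_0^Te^{-\beta s}P_sf\,ds$ is single-peaked for all $\beta\in\mathbb R$ and $T<\infty$.*

*Proof.* On a grid in $I$ of mesh $\delta$, take the birth–death chain with upward and downward rates $\sigma^2/(2\delta^2)+\mu^\pm/\delta$. These chains converge weakly to the diffusion [3, Theorem 7.4.1]. Single-peakedness passes to the limit, so it suffices to treat a finite birth–death generator $\mathcal Q$.

Let $\nabla$ be the first difference operator. Direct calculation gives $\nabla(\mathcal Q-\beta)=B\nabla$, where $B$ is tridiagonal with nonnegative off-diagonal entries. Put $E_s=e^{sB}$ and $\Gamma=\int_0^TE_s\,ds$. The increments of the function in the lemma are $\Gamma\nabla f$, and $\Gamma$ has nonnegative entries. We first show that its $2\times2$ minors are nonnegative.

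For $i<j$ and $k<l$, write

$$(F\wedge F')_{ij,kl}=\tfrac12\big(F_{ik}F'_{jl}+F'_{ik}F_{jl}-F_{il}F'_{jk}-F'_{il}F_{jk}\big).$$

Thus $F\wedge F$ is the matrix of $2\times2$ minors. The Cauchy–Binet formula gives $(E_m\wedge E_m)(F\wedge F')=E_mF\wedge E_mF'$. Because $B$ is tridiagonal, the generator of the semigroup $E_s\wedge E_s$ has nonnegative off-diagonal entries. Hence $E_s\wedge E_s\ge0$ entrywise.

The function $\Psi(r)=\int_0^rE_s\wedge E_{r-s}\,ds$ has Laplace transform $G\wedge G$, where $G=(\lambda-B)^{-1}$ and $\lambda$ is large. Consider its $(ij,kl)$ entry. By transposing if necessary, assume $i\le k$.

Let $G^{(k)}$ be the resolvent with row and column $k$ deleted, extended by zeros. The Schur complement formula gives $G_{al}=G^{(k)}_{al}+G_{ak}G_{kl}/G_{kk}$. Tridiagonality gives $G^{(k)}_{il}=0$, so

$$G_{ik}G_{jl}-G_{il}G_{jk}=G_{ik}G^{(k)}_{jl}.$$

Both factors are Laplace transforms of nonnegative functions. Therefore $\Psi\ge0$. With $m=(r-T)^+$,

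$$\Gamma\wedge\Gamma=\int_0^{2T}\!\int_m^{r-m}E_s\wedge E_{r-s}\,ds\,dr=\int_0^{2T}(E_m\wedge E_m)\Psi(r-2m)\,dr\ge0.$$

Now put $v^\pm=\Gamma(\nabla f)^\pm$. All positive entries of $\nabla f$ precede all negative ones, so $v_i^+v_j^-\ge v_j^+v_i^-$ for $i<j$. This rules out having both $v_i^+<v_i^-$ and $v_j^+>v_j^-$. Hence no negative entry of $\Gamma\nabla f$ precedes a positive one, which is the assertion. □
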